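\documentclass[preprint]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}

\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A counting proof of the Kasahara--Kawahara formula for the mean
transaction-confirmation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Bitcoin confirms transactions in blocks of bounded size. Kasahara
  and Kawahara modeled this process as a batch-service queue with
  Poisson arrivals and independent, identically distributed
  block-generation times. They obtained the mean confirmation time of
  the stable queue by solving differential equations and
  differentiating a generating function. In this paper, we prove their
  formula by counting. We divide the number of transactions found by
  an arrival by the maximum block size. The quotient is the number of
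  blocks that the arrival misses, and the remainder is its position in
  its own block. Little's law then gives one linear equation for the
  mean, and no transform is used. We also recover their formula for
  priority classes under their work-conservation assumption, and
  verify that assumption for exponential block-generation times.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A Bitcoin transaction is confirmed when a miner completes a block
containing it. Blocks appear at random times and have limited
capacity, so a transaction may see several blocks pass before its turn
comes. The resulting delay is called the
\textit{transaction-confirmation time}.

Kasahara and Kawahara \cite{KK19} studied this delay in a queue with
Poisson arrivals of rate $\lambda$, independent block-generation times
distributed as $S$, and blocks of at most $b$ transactions, where
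$\lambda E[S]<b$. Their main theorem \cite[Theorem~1]{KK19} expresses
the mean confirmation time $E[T]$ in terms of $E[S]$, $E[S^2]$ and $b$
boundary rates $\alpha_1,\ldots,\alpha_b$. The proof sets up an
infinite system of differential equations with boundary conditions,
solves it by a generating function, and differentiates the solution at
a point where two of its factors have the form $0/0$.

In this paper, we show that their formula is the expanded form of
\begin{equation}
  \label{eq:key}
  (b-\lambda E[S])\,E[T]=b\,E[R]-E[S]\,E[J].
\end{equation}
Here transactions are served in order of arrival, $R$ is the time from
the arrival of a transaction to the next block completion, and $J$ is
the number of older transactions in its own block. Equation
(\ref{eq:key}) comes from one division with remainder. Its right-hand
side is evaluated block by block; for instance, the values of $J$ in a
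block of size $k$ are $0,1,\ldots,k-1$. The queue-length distribution
is never computed. The proof covers the whole range $\lambda E[S]<b$,
and it includes proofs of stability and of the finiteness of $E[T]$
when $E[S^2]<\infty$.

Section \ref{sec:related} discusses earlier work, and Section
\ref{sec:summary} states the three textbook facts that we use. The
model and the theorems are in Section \ref{sec:analysis}, with proofs
in \ref{app:proofs}. Section \ref{sec:examples} checks the formula on
two examples, and Section \ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The analysis of batch-service queues by generating functions goes back
to Bailey \cite{Bailey54}. The proof in \cite{KK19} follows the
supplementary-variable treatment of Chaudhry and Templeton
\cite{CT83}. The same method is used by Kawase and Kasahara
\cite{KK17}, whose arrivals cannot enter the block being mined, and
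recently by Seo and Kim \cite{SK26}, whose miners continue to work
when the system is empty. Huberman, Leshno and Moallemi \cite{HLM21}
treat fee priorities when blocks form a Poisson process.

Our proof extends the classical mean value derivation of the
Pollaczek--Khinchine formula for the M/G/1 queue \cite{Oliver64,AR},
which is the case $b=1$. Two further ingredients have precedents.
Counting the full batches ahead of an arrival is a standard way to
obtain waiting times once the queue-length distribution is known; see
\cite{Medhi75,CT83}. The uniform position of a customer within its
batch is used by Inoue \cite[Lemmas~1 and~2]{Inoue21} for a queue with
unlimited batch size. The point of the present proof is that the
rounding error in the first count is exactly this position, so that
the mean value equation closes for finite $b$. We have not found this
derivation of the formula in the literature.

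Another classical way to avoid transforms is to square a Lindley
recursion, as in Kingman \cite{Kingman62} and, for batches of fixed
size, Marshall \cite{Marshall68}. For the present model, that method
requires a second-moment balance for the chain embedded at block
completions, followed by a conversion to time averages. The proof
below needs neither step.

\section{Summary of Standard Tools}
\label{sec:summary}

We use the following general facts. Expectations of nonnegative
quantities are allowed to be infinite.

\begin{description}
\item[Wald's identity.] Let $Y_1,Y_2,\ldots$ be nonnegative,
  independent and identically distributed (i.i.d.). If $B$ is a
  positive integer-valued random variable and $\{B\geq m\}$ is
  independent of $Y_m$ for every $m$, then
  $E[\sum_{m=1}^B Y_m]=E[B]E[Y_1]$.

\item[Regeneration.] Suppose that a process consists of i.i.d.\ cycles
  whose length $\tau$ has finite mean. The long-run rate of a
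  nonnegative reward is its expected total in one cycle divided by
  $E[\tau]$. If $\tau$ has a density, the process has a limiting
  distribution, which equals its time-average distribution
  \cite[Chapter~VI]{Asmussen03}.

\item[Poisson arrivals see time averages (PASTA).] Let
  $t_1<t_2<\cdots$ be a Poisson process of rate $\lambda$ whose
  increments after any time $u$ are independent of the history up to
  $u$. If $H(u)\geq0$ is left-continuous and determined by that
  history, then
  $E[\sum_j H(t_j)]=\lambda E[\int_0^\infty H(u)\rmd u]$
  \cite[Chapter~II]{Bremaud81}; see also \cite{Wolff82}.
\end{description}

\section{Priority Queueing Analysis}
\label{sec:analysis}

We state the main theorem first, and then its consequence for priority
classes.

\subsection{Mean Transaction-Confirmation Time}

The model is that of \cite{KK19}. Arrivals form a Poisson process of
rate $\lambda>0$. The block-generation times, or service times,
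$S_1,S_2,\ldots$ are positive, i.i.d.\ with distribution function $G$,
and independent of the arrivals. The system starts empty, and the
server performs one service after another whenever the system is
nonempty. If a service ends with $n$ transactions present, then
$\min(n,b)$ of them leave as a block. In particular, a transaction can
join the block that is being generated when it arrives. We put
$\rho=\lambda E[S]$.

Let $T$ be the time that a transaction spends in the system.
Steady-state means such as $E[T]$ are long-run averages over
transactions. Write $N(t)$ for the number present at time $t$, and
$P_k(x)\rmd x$ for the steady-state probability that $k$ transactions
are present and the current service has age in $(x,x+\rmd x]$. When
$G$ has a density $g$, its hazard rate is $\xi(x)=g(x)/(1-G(x))$,
taken to be zero where $G(x)=1$.

\begin{theorem}[Kasahara and Kawahara]
  \label{th:main}
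  Suppose that $\lambda E[S]<b$ and that $G$ has a density, and put
  $\alpha_k=\int_0^\infty P_k(x)\xi(x)\rmd x$. Then
  \begin{align}
    E[T]={}&\frac{1}{2\lambda^2(b-\lambda E[S])}
    \Biggl(\sum_{k=1}^b\alpha_k\Bigl[b(b-1)
      +\{(b+1)b-k(k-1)\}\lambda E[S]\nonumber\\
    &\qquad+(b-k)\lambda^2E[S^2]\Bigr]
      -\lambda\bigl\{b(b-1)-\lambda^2E[S^2]\bigr\}\Biggr).
    \label{eq:main}
  \end{align}
  Both sides are finite if $E[S^2]<\infty$, and both are $+\infty$
  otherwise (with $0\cdot\infty=0$).
\end{theorem}

\begin{proof}
  See \ref{app:main}.
\end{proof}

\noindent{\bf Remark:} The density is used only to identify $\alpha_k$
as the rate of services that end with $k$ transactions present. With
this rate as the definition of $\alpha_k$, the proof applies to any
$G$ with $\rho<b$.

\subsection{Transaction-Confirmation Time for Priority Classes}

Now let classes $1,\ldots,c$ arrive in independent Poisson streams of
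rates $\lambda_1,\ldots,\lambda_c>0$. Each block is filled at its
completion, first from class $1$, then from class $2$, and so on. Let
$T_i$ be the confirmation time in class $i$, let
$\overline{\lambda}_i=\lambda_1+\cdots+\lambda_i$, and let
$f(\lambda)$ be the mean (\ref{eq:main}) at arrival rate $\lambda$.

The work-conservation assumption of \cite{KK19} is used there in the
following form: classes $1,\ldots,i$ together have the mean delay that
they would have without the other classes. That is,
\begin{equation}
  \label{eq:wc}
  \sum_{k=1}^i\lambda_kE[T_k]
  =\overline{\lambda}_if(\overline{\lambda}_i),\quad i=1,\ldots,c.
\end{equation}

\begin{theorem}
  \label{th:priority}
  Suppose that $\overline{\lambda}_cE[S]<b$ and $E[S^2]<\infty$. Under
  assumption (\ref{eq:wc}), we have $E[T_1]=f(\lambda_1)$ and
  \[
    E[T_i]=\frac{1}{\lambda_i}\left(
      \overline{\lambda}_if(\overline{\lambda}_i)
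      -\sum_{k=1}^{i-1}\lambda_kE[T_k]\right),\quad i=2,\ldots,c.
  \]
  If $S$ is exponentially distributed, then (\ref{eq:wc}) holds.
\end{theorem}

\begin{proof}
  See \ref{app:priority}.
\end{proof}

\noindent{\bf Remark:} The first assertion is \cite[Theorem~2]{KK19},
and we include it only for completeness. For general $G$, that paper
treats (\ref{eq:wc}) as an approximation. Exactness in the exponential
case is suggested there by simulation. We prove it by viewing blocks
as a Poisson process, as in \cite{HLM21}.

\section{Numerical Examples}
\label{sec:examples}

For $b=1$, we have $J=0$ and $\alpha_1=\lambda(1-\rho)$. Equation
(\ref{eq:main}) becomes the Pollaczek--Khinchine formula
$E[T]=E[S]+\lambda E[S^2]/\{2(1-\rho)\}$.

Next, take $b=2$, $\lambda=3/4$ and $S$ exponential with mean $1$. The
stationary probabilities $\pi_n=2^{-n-1}$ solve the balance equations
$\lambda\pi_n=\pi_{n+1}+\pi_{n+2}$. Their mean is $1$, so Little's law
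gives $E[T]=4/3$. Here $\alpha_1=1/4$ and $\alpha_2=1/8$, and
(\ref{eq:main}) gives $(15/8)/(45/32)=4/3$. Finally, $E[R]=1$ and
$E[J]=\pi_1+\pi_3+\cdots=1/3$, so (\ref{eq:key}) gives
$(2-1/3)/(2-3/4)=4/3$ as well.

\section{Conclusion}
\label{sec:conclusion}

We proved the Kasahara--Kawahara formula for $\lambda E[S]<b$ by
following one transaction and counting the contents of blocks.
Compared with the mean value argument for M/G/1, batch service
introduces one new quantity, the position of a transaction in its
block. Only the last block of a busy period can be partly filled,
which explains why the $b$ rates $\alpha_k$ suffice to express the
mean.

\appendix

\section{Proofs of Theorems}
\label{app:proofs}

\subsection{Proof of Theorem \ref{th:main}}
\label{app:main}

\paragraph{Steady state and the meaning of $\alpha_k$}
A cycle is an idle period together with the following busy period. Let
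$\tau$ be the length of the first cycle and $B$ its number of
services. The numbers $A_m$ of arrivals during successive services are
i.i.d.\ with mean $\rho$. If $m\leq B$, the first $m-1$ blocks were
full and did not empty the system, so $b(m-1)\leq A_1+\cdots+A_m$.
Taking $m=\min(B,n)$ and using Wald's identity, we get
$(b-\rho)E[\min(B,n)]\leq b$ for all $n$. Hence $E[B]$ and
$E[\tau]=1/\lambda+E[B]E[S]$ are finite. The idle period is
exponential and independent of the busy period, so $\tau$ has a
density and the steady state exists. Let $\nu=E[B]/E[\tau]$ be the
rate of blocks.

Let $Q_m$ be the number present when service $m$ starts, and let
$A_m(x)$ be the number of arrivals in the next $x$ time units. Put
\[
  q_k(x)=\frac{1}{E[\tau]}\sum_{m\geq1}\Pr\{m\leq B,\ Q_m+A_m(x)=k\}.
\]
The $m$th event is independent of $S_m$. Therefore
$P_k(x)=q_k(x)(1-G(x))$, and services end with $k$ transactions
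present at rate $\int_0^\infty q_k(x)g(x)\rmd x=\alpha_k$. Thus, for
$k\leq b$, \textit{$\alpha_k$ is the rate of blocks of size $k$ that
empty the system, and every other block has size $b$.} In particular,
$\alpha=\alpha_1+\cdots+\alpha_b$ is the rate of busy periods.

The confirmation times in the first cycle add up to
$\int_0^\tau N(u)\rmd u$. This gives Little's law: the time average of
$N(u)$ is $\lambda E[T]$. It also shows that $E[T]$ does not depend on
the order of service, so we serve in order of arrival.

\paragraph{Following one transaction}
Suppose that an arrival finds $N$ transactions, and write
\[
  N=bM+J,\quad 0\leq J<b.
\]
The next $M$ blocks are filled by older transactions. The block after
them contains the arrival and exactly $J$ older transactions. Hence
$T$ is the time $R$ to the next completion plus $M$ further service
times. These services have not yet started, so their lengths are
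independent of the history $\mathcal{F}$ up to the arrival, and
\begin{equation}
  \label{eq:tagged}
  b\,E[T-R\mid\mathcal{F}]=E[S]\,(N-J).
\end{equation}
By PASTA and Little's law, $E[N]=\lambda E[T]$. Averaging
(\ref{eq:tagged}) over transactions therefore gives
\begin{equation}
  \label{eq:mean}
  b\,E[T]=b\,E[R]+\rho E[T]-E[S]E[J].
\end{equation}
This is (\ref{eq:key}) when $E[T]<\infty$. We check finiteness at the
end.

\paragraph{Counting block by block}
A block of size $k$ contains $k$ transactions, whose values of $J$ add
up to $k(k-1)/2$. Counting all blocks as full and then correcting for
the last block of each busy period, we obtain
\begin{align}
  \lambda&=\nu b-\sum_{k=1}^b\alpha_k(b-k),\label{eq:out}\\
  2\lambda E[J]&=\nu b(b-1)-\sum_{k=1}^b\alpha_k\{b(b-1)-k(k-1)\}.
  \label{eq:J}
\end{align}
Every transaction either starts a busy period or arrives during a
service. In the first case, $R$ is a whole service time. During a
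service of length $s$, the expected number of arrivals is $\lambda s$,
and the expected sum of their values of $R$ is
$\int_0^s\lambda(s-u)\rmd u=\lambda s^2/2$. By Wald's identity,
\begin{align}
  \lambda&=\alpha+\nu\rho,\label{eq:in}\\
  2\lambda E[R]&=2\alpha E[S]+\nu\lambda E[S^2].\label{eq:R}
\end{align}
Inserting (\ref{eq:J}) and (\ref{eq:R}) into (\ref{eq:key}) yields
\[
  2\lambda^2(b-\rho)E[T]
  =\rho\sum_{k=1}^b\alpha_k\{(b+1)b-k(k-1)\}
   +(\nu b)\lambda^2E[S^2]-(\nu\rho)b(b-1).
\]
By (\ref{eq:out}) and (\ref{eq:in}), we may replace $\nu b$ by
$\lambda+\sum_{k=1}^b\alpha_k(b-k)$ and $\nu\rho$ by
$\lambda-\sum_{k=1}^b\alpha_k$. The result is (\ref{eq:main}).

\paragraph{Finiteness}
If $E[S^2]=\infty$, then $E[T]\geq E[R]=\infty$ by (\ref{eq:R}), in
agreement with (\ref{eq:main}). Otherwise $E[R]<\infty$. Fix
$t<\infty$, let $\sum'$ denote summation over the transactions
arriving by time $\min(\tau,t)$, and put
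\[
  L(t)=E\left[\int_0^{\min(\tau,t)}N(u)\rmd u\right]
  \leq\frac{\lambda t^2}{2}.
\]
Only these transactions contribute to the integral, so
$L(t)\leq E[\sum'T]$. PASTA, applied to
$H(u)=N(u-)1\{u\leq\min(\tau,t)\}$, gives $E[\sum'N]=\lambda L(t)$.
Whether a transaction belongs to the sum is known at its arrival, so
(\ref{eq:tagged}) implies
\[
  bL(t)\leq b\,E\bigl[{\textstyle\sum'}R\bigr]+\rho L(t)
  \leq b\lambda E[\tau]E[R]+\rho L(t).
\]
As $L(t)$ is finite and $\rho<b$, this bounds $L(t)$ uniformly in $t$.
By monotone convergence,
$\lambda E[T]=\lim_{t\to\infty}L(t)/E[\tau]<\infty$. \qed

\subsection{Proof of Theorem \ref{th:priority}}
\label{app:priority}

The total number present does not depend on the priorities, so all
$E[T_i]$ are finite by Theorem \ref{th:main}. Solving the $i$th
equation of (\ref{eq:wc}) for $E[T_i]$ gives the first assertion.

Let $S$ be exponential with rate $\mu$. By memorylessness, we may
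generate the completions by a Poisson process of rate $\mu$,
independent of the arrivals, whose points are ignored when the system
is empty. The number $n$ of transactions in classes $1,\ldots,i$ then
increases by one at rate $\overline{\lambda}_i$, and drops to
$\max(n-b,0)$ at every point of this process, whatever the other
classes do. It is therefore the queue length of the single-class model
with arrival rate $\overline{\lambda}_i$. By Little's law, its mean
equals both sides of (\ref{eq:wc}). \qed

\section{Equations for the Boundary Rates}
\label{app:alpha}

For numerical evaluation, \cite{KK19} also derives linear equations
for the $\alpha_k$. They are not needed for Theorem \ref{th:main}, and
we do not discuss their solution, but they too can be read off from
one cycle. Eliminating $\nu$ from (\ref{eq:out}) and (\ref{eq:in})
gives the normalization
\[
  \sum_{k=1}^b\alpha_k\{b+(b-k)\rho\}=\lambda(b-\rho).
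\]
Next, let $|z|\leq1$ satisfy $z^b=E[e^{-\lambda(1-z)S}]$. Then
$z\neq0$ and $E[z^{A_m-b}]=1$, so each variable
$(z^{Q_m+A_m-b}-z^{Q_m})1\{m\leq B\}$ has mean zero. These variables
are uniformly bounded and $E[B]<\infty$, so their sum has mean zero.
The sum telescopes to $z^{K-b}-z$, where $K$ is the size of the last
block of the cycle. Since $\alpha_k=\Pr\{K=k\}/E[\tau]$, we obtain the
remaining equations of \cite{KK19},
\[
  \sum_{k=1}^b\alpha_k(z^{b+1}-z^k)=0.
\]

\end{document}
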